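# Two Environments Can Identify the Latent Causal Factor under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent causal invariance model (LaCIM) of Sun et al. (2020), the input is generated by a causal factor $S\in\mathbb R^{q_s}$, which also generates the label, and a spurious factor $Z\in\mathbb R^{q_z}$. A hidden confounder with $R$ values correlates the two. Their identifiability theorem needs a number $m$ of environments that grows with $R$, $q_s$ and $q_z$. We show that each hidden value of the confounder can do the work of an observed environment. For $R\ge2$, polynomial sufficient statistics of even degree and a generic base measure, the coordinates of $S$ are identifiable for almost all parameters if and only if $m\ge2$ and $mR\ge q_s+1$. Thus two environments suffice whenever $2R>q_s$, for every $q_z$ and under arbitrary smooth mixing. With more confounder values, the two environments need differ only in the law of the confounder. The spurious factor gains nothing from the confounder: its threshold is $m=q_z+1$, and the earlier theorem fails in part of its stated range.

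## 1 Introduction

A predictor that relies on the context of an object may fail when the context changes. Sun et al. (2020) model this with two latent factors. The causal factor $S$ generates the label $Y$. Together with a spurious factor $Z$, it generates the input $X$. The generating mechanisms are shared across environments, while a hidden confounder $C$ makes $S$ and $Z$ dependent in a way that varies.

Their main theorem asserts that the coordinates of both factors are identifiable. With $k_s$ and $k_z$ sufficient statistics per coordinate, it requires

$$m\ge R,\qquad mR\ge\max(k_sq_s,\,k_zq_z)+1. \tag{1}$$

They leave the relaxation of this requirement open. It is costly when the context is high-dimensional, although only $S$ is wanted for prediction.

The difficulty is that a few environments cannot recover $Z$, so we cannot first unmix the data and then separate the mixture components. We avoid recovering $Z$. The label determines $S$ up to a diffeomorphism. Given $S$, the law of the likelihood ratio between two environments is unaffected by any reparameterization of $Z$. We show that a local expansion of this law, at a stationary point of the ratio, determines the individual coordinates of $S$.

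Our contributions are as follows. **(i) For the causal factor**, Theorem 4.4 replaces (1) by $m\ge2$ and $mR\ge q_s+1$. Uniqueness holds against nonparametric alternatives with any finite number of confounder values. **(ii) For the confounder**, Corollary 4.6 recovers its law, and Theorem 4.7 shows that a single shift of this law can suffice. **(iii) For optimality**, Theorem 4.8 gives matching lower bounds for both factors.

## 2 Related Work

The closest work is Sun et al. (2020), later published as Sun et al. (2021). The idea of counting environment–confounder pairs is theirs. Their argument builds on nonlinear ICA, where the standard conditions for $n$ conditionally independent sources use $2n+1$ environments (Hyvärinen et al., 2019), or $nk+1$ for exponential families (Khemakhem et al., 2020). Later counts for unrestricted mixing also grow with the dimension. Kong et al. (2022) use $2n+1$ environments for $n$ changing coordinates, and Li et al. (2023) use $n+1$ to identify them as a block. For dependent latents, Ng et al. (2026a,b) add to $2n+1$ the number of edges of the latent Markov network. Liu et al. (2021) identify the causal factor from one environment, but only as a block.

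A second line of work saves environments by restricting the mixing. It may be (i) piecewise affine, with a Gaussian mixture prior (Kivva et al., 2022; Wu, 2026); (ii) analytic, with nonsmooth sources (Manring and Huang, 2026); (iii) triangular (Montagna and Locatello, 2026); or (iv) linear (Lee et al., 2026). We allow smooth priors and arbitrary smooth mixing.

Our proofs adapt several known ideas. Successive elimination of unknown functions comes from Darmois (1953) and Skitovich (1953). Ostrowski (1920) used differential transcendence to exclude superpositions, and Ax (1971) used derivations to study algebraic independence. We use a formal version of stationary phase (Hörmander, 1983, §7.7). The lower bounds use the triangular construction of Hyvärinen and Pajunen (1999) and measure-preserving flows as in Buchholz et al. (2023).

## 3 Preliminaries

**Problem Setting.** We are given the laws $P^e(X,Y)$ for $e\in[m]=\{1,\dots,m\}$. Write $V=(S,Z)$ and $n=q_s+q_z$, with $q_s\ge2$ and $q_z\ge1$. Smooth means $C^\infty$, and "almost every" refers to Lebesgue measure. A family of real numbers is *algebraically independent* over a field $F$ if no finite subfamily is a zero of a nonzero polynomial over $F$.

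**Standard Facts.** We use three published results.

- **(F1)** If real numbers are algebraically independent over $F\subset\mathbb R$, any assignment of real values to them extends to a derivation of $\mathbb R$ that vanishes on $F$. A derivation is an additive map obeying the product rule (Lang, 2002, Ch. VIII, §5).
- **(F2)** A continuous odd map from a centered ball of $\mathbb R^q$ to $\mathbb R^q$, with no zero on the boundary, has odd Brouwer degree (Borsuk's theorem; Deimling, 1985, §4).
- **(F3)** A mixture of $R$ product measures on at least three coordinates, with positive weights and $R$ linearly independent factors in every coordinate, determines its weights and factors up to relabeling (Allman et al., 2009, Theorem 8).

## 4 Methodology

Section 4.1 defines the model, Section 4.2 gives the identifiability results, and Section 4.3 shows that their counts are optimal. All proofs are in Section 6.

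### 4.1 Latent Causal Invariance Models

**Definition 4.1 (LaCIM).** A LaCIM consists of the following.

1. Latent densities $p^e(v)=\sum_{c=1}^RP^e(c)\prod_{i=1}^np^e_i(v_i\mid c)$, with positive weights and smooth positive factors.
2. An input $X=f(V)+\varepsilon_x$, where $f:\mathbb R^n\to\mathbb R^{q_x}$ is a smooth embedding with closed image. The noise is independent of $(V,Y)$, and its characteristic function is nonzero almost everywhere.
3. A Euclidean-valued label with $Y\mid V\sim\kappa(\cdot\mid S)$, where $s\mapsto\kappa(\cdot\mid s)$ is weakly continuous and injective.

The mechanisms $f$ and $\kappa$ do not depend on $e$.

**Remark 1.** Item 3 covers the label $Y=f_y(S)+\varepsilon_y$ of Sun et al., with $f_y$ continuous and injective and with unknown label noise. It also covers categorical labels whose class probabilities determine $s$.

A *competitor*, marked by tildes, is any LaCIM with the same dimensions, the same input noise law and the same $P^e(X,Y)$. Its number $\tilde R$ of confounder values is arbitrary.

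**Proposition 4.2 (Block identifiability).** For every competitor, $h=\tilde f^{-1}\circ f$ is a diffeomorphism of $\mathbb R^n$ of the form $h(s,z)=(\phi(s),\psi(s,z))$. Here $\phi$ is a diffeomorphism, and

$$\tilde\kappa(\cdot\mid\phi(s))=\kappa(\cdot\mid s),\qquad p^e=(\tilde p^e\circ h)\,|\det Dh|. \tag{2}$$

This reduction follows Khemakhem et al. (2020) and Liu et al. (2021). It leaves two questions:

1. *How many environments prevent $\phi$ from mixing the causal coordinates?*
2. *How many prevent $\psi$ from mixing the spurious coordinates with each other or with $S$?*

### 4.2 Identifiability Analysis

As in Sun et al., the true latent law is a mixture from an exponential family:

$$p^e(v)\ \propto\ \exp\Big(\sum_iB_i(v_i)\Big)\sum_{c=1}^R\exp\Big(a_{ec}+\sum_i\langle\Gamma_{eci},T_i(v_i)\rangle\Big). \tag{3}$$

The log base measures $B_i$ and statistics $T_i:\mathbb R\to\mathbb R^{k_i}$ are smooth. The parameter $\vartheta=(a,\Gamma)$ ranges over the set $\Theta$ on which each $\Gamma_{eci}$ is interior to its natural parameter domain. We assume $\Theta\ne\emptyset$. Competitors need not have the form (3).

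Statistics are *polynomial of even degree* if they equal $(t,t^2,\dots,t^k)$ for a common even $k\ge2$. For general statistics, call $z$ *regular* if $T_j'(z_j)$ and $T_j''(z_j)$ are linearly independent for each spurious coordinate $z_j$. Put $\ell=\log(p^2/p^1)$.

**Definition 4.3 (Identifiability).** $S$ is *identifiable* if, for every competitor, $\phi$ is a permutation composed with diffeomorphisms of the single coordinates. $Z$ is *identifiable* if, for every competitor, $\psi$ does not depend on $s$ and has this form.

**Theorem 4.4 (Identifiability from few environments).** Consider (3) under the following assumptions.

1. For each $i$, the functions $1,T_{i1},\dots,T_{ik_i}$ are linearly independent, and $T_i'\neq0$ almost everywhere.
2. For almost every $v$, the numbers $B_i^{(r)}(v_i)$, $i\in[n]$, $r\ge1$, are algebraically independent over the field generated by the entries of all $T_i^{(r)}(v_i)$, $r\ge1$.

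Then the following hold for almost every $\vartheta\in\Theta$ and all $f,\kappa$.

**(a)** Let $R\ge2$, $m\ge2$ and $mR\ge q_s+1$. If the statistics of $Z$ are polynomial of even degree, then $S$ is identifiable. For other statistics, $S$ is identifiable provided $\ell(s,\cdot)$ has a regular stationary point for every $s$.

**(b)** For any statistics and any $R$, if $m\ge q_z+1$ then $Z$ is identifiable. If also $mR\ge q_s+1$, then so is $S$.

For example, take quadratic statistics with $q_s=9$, $q_z=100$ and $R=5$. Condition (1) asks for 41 environments. Part (a) identifies all nine causal coordinates from two.

Assumption 2 plays the role that non-Gaussianity plays in linear ICA, and some such condition is needed. If each causal coordinate has $T_i(t)=t$ and $B_i(t)=-t^2/2$, then rotating $S$ gives a competitor for every $m$. The assumption holds in explicit examples, and it holds generically.

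**Proposition 4.5 (Base measures).** Assumption 2 holds in both of the following cases.

**(i)** The $T_i$ are polynomials, and each $B_i$ is analytic and satisfies no equation $P(t,B_i',\dots,B_i^{(r)})\equiv0$ with $P$ a nonzero real polynomial. An example is $B_i(t)=-\log\operatorname{Gamma}(1+t^2)$.

**(ii)** Almost surely, for arbitrary smooth $T_i,B_i^0$ and any $\epsilon>0$, when

$$B_i(t)=B_i^0(t)+\epsilon\sum_{r\ge1}2^{-r}(\beta_{ir}\cos rt+\beta'_{ir}\sin rt)$$

with independent coefficients uniform on $[-1,1]$.

Once the coordinates are identified, so is the confounder.

**Corollary 4.6 (Confounder and sufficient statistics).** Suppose the factors identified by Theorem 4.4 have at least three coordinates in total. For almost every $\vartheta$, every competitor has $\tilde R\ge R$. If $\tilde R=R$, then after relabeling $c$ within each environment, $\tilde P^e(c)=P^e(c)$, and the conditional laws of the identified coordinates correspond under $h$.

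Suppose further that the competitor has the form (3), that $h_j$ is the coordinate matched with $v_i$, and that $\tilde k_j=k_i\le mR-1$. Then $\tilde T_j\circ h_j=M_iT_i+\text{const}$ with $M_i$ invertible.

Together with (2), this gives the $\sim_p$ relations of Sun et al. for the identified factors, in the block-permutation form used in their proofs.

**Extension to shifts of the confounder alone.** Two populations may differ only in the prevalence of hidden subgroups. This is the *tied* family, in which $\Gamma_{eci}=\Gamma_{ci}$. It is a null subset of $\Theta$, so it needs its own statement.

**Theorem 4.7 (One shift of the confounder).** Let Assumptions 1 and 2 hold, and let the statistics of $Z$ be polynomial of even degree. In the tied family with $m=2$ and $R\ge\max(4,q_s+1)$, $S$ is identifiable for almost all parameters.

### 4.3 Necessary Number of Environments

**Theorem 4.8 (Lower bounds).**

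**(a)** In every LaCIM, $S$ is not identifiable if $m=1$ or $mR<q_s$, and $Z$ is not identifiable if $m=1$ or $m<q_z$.

**(b)** Let all statistics be polynomial of even degree. If $mR=q_s$, then $S$ is not identifiable on a nonempty open subset of $\Theta$. If $m=q_z$, the same holds for $Z$.

In the tied family, the statements about $S$ hold with $R$ in place of $mR$.

**Corollary 4.9 (Exact thresholds).** Let $R\ge2$, let all statistics be polynomial of even degree, and let Assumption 2 hold. The least number of environments that gives identifiability for almost every $\vartheta$ is

$$m_S=\max\Big\{2,\Big\lceil\frac{q_s+1}{R}\Big\rceil\Big\}\ \text{ for }S,\qquad m_Z=q_z+1\ \text{ for }Z.$$

This follows at once from Theorems 4.4 and 4.8. When $R=1$, Theorem 4.8 shows that $S$ needs at least $q_s+1$ environments. The saving is therefore due to confounding. The bound on $R$ in Theorem 4.7 is also optimal for $q_s\ge3$.

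**Remark 2 (Condition (1) does not suffice for $Z$).** Take $m=R=q_s=2$, $q_z=3$, $T_i(t)=t^2$ and $B_i\equiv1$. With identity mechanisms, Gaussian noise and generic parameters, all five assumptions of the $\sim_p$-identifiability theorem of Sun et al. (2020) hold.

Section 6.5 gives competitors with the same prior, for which $h$ is the flow of a nonzero compactly supported vector field in the $z$ directions. Their conclusion would make $(\psi_j^2)_j$ an affine function of $(z_j^2)_j$. Since $\psi=z$ for large $s$, this forces $\psi_j^2=z_j^2$ everywhere, which fails for small flow times. So that theorem is false as stated.

## 5 Conclusions & Discussions

Hidden confounding divides the number of environments needed for the causal factor by $R$, down to two. This holds even when the spurious factor cannot be recovered.

The results concern population laws and almost all parameters. They assume $C^\infty$ mixing, where Sun et al. assume $C^2$, and they retain an injective label mechanism and a known input noise law. Assumption 2 admits arbitrarily small perturbations of Gaussian components but excludes exactly Gaussian ones. That case, and finite-sample estimation, remain open.

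## 6 Supplementary Materials

### 6.1 Proofs of Propositions 4.2 and 4.5

*Proof of Proposition 4.2.* Cancel the noise factor in the characteristic function of $(X,Y)$ and use continuity. This shows that $(f(V),Y)$ and $(\tilde f(\tilde V),Y)$ have the same law in each environment. The supports of $f(V)$ and $\tilde f(\tilde V)$ are the closed images of the embeddings, so these images agree. Hence $h$ is a diffeomorphism, and the density identity holds.

Write $h=(h_S,\psi)$. Conditioning on $f(V)$ gives $\tilde\kappa(\cdot\mid h_S(s,z))=\kappa(\cdot\mid s)$ almost everywhere, and then everywhere by continuity. Injectivity of $\tilde\kappa$ gives $h_S=\phi(s)$, and injectivity of $\kappa$ makes $\phi$ injective. It is onto with invertible Jacobian because $h$ is a diffeomorphism. ∎

*Proof of Proposition 4.5.* (i) Let $F\subset\mathbb R$ be a countable field. For each nonzero polynomial $P$ over $F$, the analytic function $P(t,B_i'(t),\dots)$ has countably many zeros. So, off a countable set, $t,B_i'(t),B_i''(t),\dots$ are algebraically independent over $F$. Apply this to $v_1,\dots,v_n$ in turn, with $F$ generated by the coefficients of the statistics and the numbers already treated. Fubini's theorem gives the claim.

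In the example, an algebraic differential equation for $B_i'$ would give one for $\exp(-B_i(\sqrt{x-1}))=\operatorname{Gamma}(x)$. Hölder (1887) proved that none exists.

(ii) At a fixed $t$, the vectors of derivatives of orders $1,\dots,N$ of $\cos rt$ and $\sin rt$, $r\ge1$, span $\mathbb R^N$. Indeed, a nonzero annihilating functional would give a nonzero polynomial vanishing at every $r\sqrt{-1}$. So for fixed $v$, any finite set of the $B_i^{(r)}(v_i)$ has a joint density. Almost surely it avoids the zero sets of the countably many relevant polynomials. Apply Fubini's theorem. ∎

### 6.2 Proof of Theorem 4.4

Lemma 6.1 shows that a competitor must be able to absorb every infinitesimal change of the base measure. Lemma 6.2 limits which changes it can absorb, and Lemma 6.3 integrates out the unknown map $\psi$. These give a local criterion, Lemma 6.4. Lemmas 6.5 and 6.6 verify its hypotheses for almost all parameters.

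**Conventions.** Fix a competitor and a base point. Replace all functions by their formal Taylor series; no convergence is needed. Translate the base point and its image under $h$ to $0$, and subtract constants so that $B_i(0)=0$ and $T_i(0)=0$. Dropping a constant factor in each environment, we have

$$p^e=\exp\Big(\sum_iB_i\Big)\sum_c\omega_{ec}\exp\sum_i\langle\Gamma_{eci},T_i\rangle=\sum_c\alpha_{ec}(s)\,b_{ec}(z), \tag{4}$$

where $\alpha_{ec}(0)=\omega_{ec}>0$ and $b_{ec}(0)=1$. For a fixed base point, $(\omega,\Gamma)$ is a smooth reparameterization of $\vartheta$. Put

$$\gamma_{eci}=\langle\Gamma_{eci},T_i'(0)\rangle,\qquad \pi_{ec}=\omega_{ec}\Big/\sum_{c'}\omega_{ec'}.$$

Let $F_0$ be the field generated by the coefficients of the $T_i$. Let $F_1$ be generated over $F_0$ by those of the $B_i$. Both fields are countable.

The base point is *good* if the independence in Assumption 2 holds there and every $T_i'(0)\ne0$. Almost all points are good. It is *free* if the $B_i^{(r)}(0)$, $r\ge1$, are algebraically independent over $F_0(\omega,\Gamma)$. By symmetry of algebraic independence, a good point is free whenever $\omega$ and $\Gamma$ are rational functions over $F_0$ of a tuple that is algebraically independent over $F_1$.

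**Lemma 6.1 (Linearization).** At a free point there are series $P_{ec}$, $c\le\tilde R$, with the following property. For each $i$ and each one-variable series $g$, there are a formal vector field $\xi=(\xi_S(s),\xi_Z(s,z))$ and one-variable series $g_{ecj}$ such that, for all $e$,

$$g(v_i)\,p^e=\operatorname{div}(p^e\xi)+\rho_e,\qquad \rho_e=\sum_{c,j}P_{ec}\,g_{ecj}(h_j). \tag{5}$$

If $\psi$ depends only on $z$, so does $\xi_Z$.

*Proof.* By (2), after absorbing constants, $p^e=\sum_cP_{ec}$ with $P_{ec}=\det Dh\prod_ju_{ecj}(h_j)$ and $u_{ecj}(0)\neq0$. A constant term of $g$ can be put into each $g_{ec1}$, so assume $g(0)=0$.

Let derivations of $\mathbb R$ act on series coefficient by coefficient. By (F1), there is a derivation $\delta$ that vanishes on $F_0(\omega,\Gamma)$ and satisfies $\delta B_i=g$ and $\delta B_{i'}=0$ for $i'\ne i$. Then (4) gives $\delta p^e=g(v_i)p^e$.

The map $\delta$ commutes with partial derivatives. Each coefficient of a composition is an integer polynomial in finitely many coefficients, so

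$$\delta(u\circ h)=(\delta u)\circ h+(\nabla u\circ h)\cdot\delta h.$$

Put $\xi=(Dh)^{-1}\delta h$. The last term is then $\xi\cdot\nabla(u\circ h)$. Jacobi's formula gives $\delta\det Dh=\operatorname{div}(\xi\det Dh)$. Applying $\delta$ to $\sum_cP_{ec}$ now yields (5), with $g_{ecj}=\delta u_{ecj}/u_{ecj}$. The claims on $\xi_S$ and $\xi_Z$ follow from the block form of $Dh$. ∎

Let $K$ be the fraction field of $\mathbb R[[x]]$, for a finite list of variables $x$. Fix a nonzero series $t$ and finitely many tuples of series $\tau^1,\dots,\tau^L$, all vanishing at $0$. Assume that, for each $l$, $dt$ is outside the $K$-span of the differentials of the entries of $\tau^l$.

A quantity that depends on an arbitrary one-variable series $g$ is *negligible* if it is a finite sum $\sum_\nu c_\nu\eta_\nu(\tau^{l_\nu})$. Here the series $\eta_\nu$ may depend on $g$, but the $c_\nu\in K$ and the indices $l_\nu$ may not. Negligible quantities are closed under partial derivatives and under $K$-linear combinations with fixed coefficients. We write $\equiv$ for equality up to a negligible quantity.

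**Lemma 6.2 (Elimination).**

**(i)** If $\sum_{a=0}^rA_ag^{(a)}(t)\equiv0$ with fixed $A_a\in K$, then every $A_a=0$.

**(ii)** Let $x'$ consist of $q$ of the variables. Let $I_\nu$ be fixed series whose vectors $(I_\nu,\nabla_{x'}I_\nu)(0)$ span $\mathbb R^{q+1}$. Then there is no vector $\zeta$, depending on $g$, with $g(t)I_\nu\equiv\operatorname{div}_{x'}(I_\nu\zeta)$ for all $\nu$.

*Proof.* (i) Suppose $A_r\ne0$. Choose a vector field $W$ over $K$ with $Wt=1$ and $W\tau^L=0$. Take a term $c_\nu\eta_\nu(\tau^L)$ with $c_\nu\ne0$, divide the identity by $c_\nu$, and apply $W$.

That term disappears. Each other term in $\tau^L$ only changes its coefficient. Terms in other tuples become finite sums of terms in the same tuples. The left side now has order $r+1$, with leading coefficient $A_r/c_\nu\neq0$.

Finitely many such steps remove $\tau^L$, then $\tau^{L-1}$, and so on. We reach a nonzero differential operator that annihilates every $g$. Testing it on monomials of increasing degree shows that its coefficients vanish, a contradiction.

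(ii) The relations read $I_\nu(\operatorname{div}_{x'}\zeta-g(t))+\nabla_{x'}I_\nu\cdot\zeta\equiv0$. Solving $q+1$ independent ones gives $\zeta\equiv0$ and $g(t)\equiv\operatorname{div}_{x'}\zeta\equiv0$. This contradicts (i). ∎

**Formal integration over $z$.** Let $\ell(x,z)$ be a series with $\nabla_z\ell(0)=0$ and with $H=\nabla_z^2\ell(0)$ invertible. Let $z^*(x)$ be the formal solution of $\nabla_z\ell=0$ with $z^*(0)=0$. Write $u^*(x)=u(x,z^*(x))$. Taylor's formula gives

$$\ell(x,z^*+w)=\ell^*+\tfrac12w^\top Gw,\qquad G=2\int_0^1(1-\theta)\nabla_z^2\ell(x,z^*+\theta w)\,d\theta.$$

Set $y=(H^{-1}G)^{1/2}w$, using the binomial series, and invert this to $z=\Psi(x,y)$. Since $H^{-1}G$ is self-adjoint for the form $H$,

$$\ell(x,\Psi)=\ell^*+\tfrac12y^\top Hy,\qquad\Psi(x,0)=z^*,\qquad D_y\Psi(0)=\mathrm{Id}.$$

With $\Delta=-\frac12\sum_{a,b}(H^{-1})_{ab}\partial_{y_a}\partial_{y_b}$, define

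$$E_r[u](x)=\frac1{r!}\,\Delta^r\big(u(x,\Psi)\det D_y\Psi\big)\Big|_{y=0}.$$

These are the normalized Laplace coefficients of $\int\exp(N\ell)\,u\,dz$, but we use only the definition. By construction, each coefficient of $z^*$ and of $E_r[u]$ is a polynomial in $1/\det H$ and finitely many coefficients of $u$ and $\ell-\ell(0)$.

**Lemma 6.3 (Integration).**

**(i)** $E_r$ is linear over $\mathbb R[[x]]$. For fixed series $u,w$ with $w(0)=0$,

$$E_r[u\,g(w)]=\sum_{a\le2r}A_a\,g^{(a)}(w^*),$$

with $A_a$ independent of $g$. If $w=z_j$, then $A_{2r}(0)=u(0)\big(-\tfrac12(H^{-1})_{jj}\big)^r/r!$.

**(ii)** For every vector field $\xi=(\xi_x(x),\xi_z(x,z))$,

$$\operatorname{div}_x\big(E_r[u]\,\xi_x\big)=E_r[\operatorname{div}(u\xi)]+E_{r+1}\big[u\,(\xi\ell-(\xi\ell)^*)\big].$$

*Proof.* Part (i) is the chain rule. For (ii), change to the variables $(x,y)$, transforming $u$ and $\operatorname{div}(u\xi)$ as densities. This leaves $\xi_x$ unchanged, so we may assume $z=y$. Then $\xi\ell-(\xi\ell)^*=\xi_y^\top Hy$.

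The commutator of $\Delta$ with multiplication by $(Hy)_a$ is $-\partial_{y_a}$. Hence $E_{r+1}[u\,\xi_y^\top Hy]=-E_r[\operatorname{div}_y(u\xi_y)]$. What remains on the right is $E_r[\operatorname{div}_x(u\xi_x)]$, which equals the left side. ∎

Now take $x=s$ and $\ell=\log(p^2/p^1)$, and put $I_{er}=E_r[p^e]$. A point with $\nabla_z\ell=0$ is *informative* if:

- **(I1)** $H$ is invertible and $H^{-1}$ has no zero diagonal entry;
- **(I2)** at $0$, any two of $ds_1,\dots,ds_{q_s},dz_1^*,\dots,dz_{q_z}^*$ are linearly independent;
- **(I3)** the vectors $(I_{er},\nabla_sI_{er})(0)$, for $e\in[m]$ and $r\ge0$, span $\mathbb R^{q_s+1}$.

**Lemma 6.4 (Local criterion).** At a free informative point, for each $i$ some $d\phi_j$ is a multiple of $ds_i$.

*Proof.* Divide (5) by $p^e$ and subtract the cases $e=1,2$. This gives $\xi\ell=\rho_1/p^1-\rho_2/p^2$. Lemma 6.3(ii) with $u=p^e$ therefore yields

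$$E_r[g(v_i)p^e]=\operatorname{div}_s(I_{er}\xi_S)+\Phi_{er}+\Lambda_{er}. \tag{6}$$

Here $\Phi_{er}$ collects the terms of the $\rho$'s that involve $\phi$. By Lemma 6.3(i), it is a combination of the *undifferentiated* series $g_{e'cj}(\phi_j)$. The rest, $\Lambda_{er}$, is a finite combination of one-variable series evaluated at single components $\psi_l^*$. In both, the coefficients do not depend on $g$. The unknown $\xi_Z$ has disappeared.

*Step 1: each $dz_j^*$ lies in $K\,d\psi_l^*$ for some $l$.* Suppose this fails for $j$. Take $v_i=z_j$, $t=z_j^*$, and the one-element tuples $\psi_l^*$. Then every $\Lambda_{er}$ is negligible.

The other terms on the right of (6) are fixed linear combinations of the entries of $\xi_S$, of $\operatorname{div}_s\xi_S$, and of the $g_{e'cj'}(\phi_{j'})$. This list is finite and does not depend on $r$. So a nontrivial $K$-linear combination of finitely many equations (6) with $e=1$ eliminates it.

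By (I1) and Lemma 6.3(i), the left side of the $r$-th equation has order exactly $2r$ in $g$. The combination is therefore a nonzero operator with negligible values. This contradicts Lemma 6.2(i).

*Step 2: no $ds_i$ lies in any $K\,d\psi_l^*$.* By (I2), the $q_z$ lines $K\,dz_j^*$ are distinct. There are only $q_z$ components $\psi_l^*$, so Step 1 uses all of them. Thus each $K\,d\psi_l^*$ equals some $K\,dz_j^*$, which contains no $ds_i$ by (I2).

*Step 3: conclusion.* Suppose $ds_i\notin K\,d\phi_j$ for all $j$. Take $v_i=t=s_i$ and the one-element tuples $\phi_j$ and $\psi_l^*$, as Step 2 permits. Then (6) becomes $g(s_i)I_{er}\equiv\operatorname{div}_s(I_{er}\xi_S)$. This contradicts (I3) and Lemma 6.2(ii). Hence some $d\phi_j\wedge ds_i$ vanishes as a series, and in particular at the base point. ∎

**Lemma 6.5 (Genericity).** Let $R,m\ge2$ and $mR\ge q_s+1$. Fix $s^0$ such that $(s^0,z)$ is good for almost every $z$. For almost every $\vartheta$, every regular stationary point of $\ell(s^0,\cdot)$ is free and informative.

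*Proof.* At the base point $(s^0,z)$, stationarity means

$$\sum_c\pi_{2c}\gamma_{2cj}=\sum_c\pi_{1c}\gamma_{1cj}\quad\text{for each spurious coordinate }j. \tag{7}$$

Cover the regular points $z$ by finitely many open sets, on each of which a fixed entry of each $T_j'$ is nonzero. On such a set, solve (7) for the corresponding entries of the $\Gamma_{21j}$. They are rational functions over $F_0$ of the remaining entries $\vartheta'$ of $(\omega,\Gamma)$.

The map $(z,\vartheta')\mapsto\vartheta$ is smooth between spaces of equal dimension, so it sends null sets to null sets. Freeness and (I1)–(I3) are Borel conditions. By Fubini's theorem, it suffices to fix a good base point with $z$ regular and to prove them for almost every $\vartheta'$.

Almost every $\vartheta'$ is algebraically independent over $F_1$, which gives freeness. The entries and minors in (I1)–(I3) are rational functions of $\vartheta'$. So each condition holds almost everywhere once it holds at one solution of (7) where the denominators are nonzero. This solution may lie outside $\Theta$ and may have $\omega_{ec}=0$ for $c\ge2$. We can prescribe all $\gamma_{eci}$. By regularity, we can independently prescribe $\langle\Gamma_{ecj},T_j''(0)\rangle$ for spurious $j$.

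*A solution satisfying (I1).* Take $\omega_{e1}=1$ and all other weights zero. For spurious $j$, take $\gamma_{21j}=\gamma_{11j}$ and $\langle\Gamma_{21j}-\Gamma_{11j},T_j''(0)\rangle=1$. Then $H=\mathrm{Id}$.

*A solution satisfying (I2).* For $e=1,2$, put equal weights on $c=1,2$ and zero weight elsewhere. Take $\gamma_{e1}=-\gamma_{e2}=(x_e,y_e)\in\mathbb R^{q_s}\times\mathbb R^{q_z}$, so that (7) holds. For any $N$, we can choose the second derivatives so that

$$H=y_2y_2^\top-y_1y_1^\top+N\,\mathrm{Id},\qquad Q:=\nabla_z\nabla_s\ell(0)=y_2x_2^\top-y_1x_1^\top.$$

The matrix $Q$ can be any matrix of rank at most two. Let its $j$-th row be $(1,j,0,\dots,0)$. Since $-N\,Dz^*(0)=NH^{-1}Q\to Q$, condition (I2) holds for large $N$.

*A solution satisfying (I3).* Treat the $\alpha_{ec}$ in (4) as independent variables, and carry out the formal integration with $x=\alpha-\omega$. This gives series $\mathcal I_{er}(\alpha)$ with $I_{er}(s)=\mathcal I_{er}(\alpha(s))$. Let $J$ be their Jacobian at $\omega$. It has rows indexed by $(e,r)$ and $mR$ columns.

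A common rescaling of the $\alpha_{ec}$ leaves $\ell$ unchanged, so $\mathcal I_{er}$ is homogeneous of degree one. Euler's identity and the chain rule give

$$(I,\nabla_sI)(0)=J\,(\alpha,\nabla_s\alpha)(0). \tag{8}$$

Start from the solution used for (I1). Lemma 6.3(ii) with $\xi=\partial/\partial\alpha_{ec}$ gives, at $x=0$,

$$J_{(e',r),(e,c)}=\mathbf 1_{e'=e}\,E_r[b_{ec}]+\epsilon_e\,E_{r+1}\big[b_{e'1}(b_{ec}/b_{e1}-1)\big],$$

where $\epsilon_1=-1$, $\epsilon_2=1$, and $\epsilon_e=0$ otherwise. The columns $(e,1)$ are independent, because their rows $(e',0)$ form an identity matrix.

For $c\ge2$, the parameter $\Gamma_{ec}$ is still unconstrained and affects only column $(e,c)$. Choose it so that $b_{ec}=b_{e1}\exp(\beta\tau(z_1))$, where $\tau$ is a linear combination of the statistics of $z_1$ with $\tau'(0)=1$. By Lemma 6.3(i), the entry in row $(e,r)$ is a polynomial in $\beta$. Its exact degree is $2r+2$ if $e\le2$, and $2r$ otherwise.

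These polynomials are linearly independent. As $\beta$ varies, the column therefore spans an infinite-dimensional space. Choosing the columns one at a time makes all $mR$ of them independent, so some $mR\times mR$ minor of $J$ is nonzero.

This minor stays nonzero when the zero weights are raised slightly and (7) is solved again. Neither $J$ nor (7) involves the causal entries of $\Gamma$. Since $mR\ge q_s+1$, we can choose those entries so that $(\alpha,\nabla_s\alpha)(0)$ has rank $q_s+1$. Then (8) gives (I3). ∎

**Lemma 6.6 (Stationary points).** Let the statistics of $Z$ be polynomial of even degree $k$. For almost every $\vartheta$, the function $\ell(s,\cdot)$ has a stationary point for every $s$, and every such point is regular.

*Proof.* Every $z$ is regular because the statistics include $t$ and $t^2$. In this proof we work with functions rather than formal series.

For $e=1,2$, let $\mu_{ec}\in\mathbb R^{q_z}$ collect the coefficients of the $z_j^k$ in component $(e,c)$. For almost every $\vartheta$ these vectors are in *general position*: for each nonempty $A\subset[q_z]$, any collection of at most $|A|+1$ of their projections to $\mathbb R^A$ is affinely independent.

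Fix $s$. Define $\ell_\theta$, $\theta\in[0,1]$, by multiplying the coefficients of all $z_j,\dots,z_j^{k-1}$ by $\theta$. We claim that the stationary points of $\ell_\theta$ are bounded uniformly in $\theta$.

Otherwise, take a sequence of them tending to infinity. Along a subsequence, $(z_j^k/\sum_lz_l^k)_j$ converges to a probability vector $u$, with support $A$. We may also assume that the posterior weights $\pi_{ec}$ at these points converge to limits $\bar\pi_{ec}$. For $j\in A$, divide $\partial_j\ell_\theta=0$ by $kz_j^{k-1}$ and pass to the limit:

$$\sum_c\bar\pi_{2c}\,\mu_{2c}|_A=\sum_c\bar\pi_{1c}\,\mu_{1c}|_A. \tag{9}$$

This is an affine dependence, so at least $|A|+2$ of the limiting weights are positive.

Apart from the common base measure, the exponent of component $(e,c)$ is $(\langle\mu_{ec},u\rangle+o(1))\sum_lz_l^k$. So $\bar\pi_{ec}>0$ only if $c$ maximizes $\langle\mu_{ec},u\rangle$ within environment $e$. Pairing (9) with $u$ shows that the two maxima agree. All the vectors with positive weight thus lie in one affine hyperplane of $\mathbb R^A$. This contradicts general position and proves the claim.

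On a large ball, $\nabla\ell_1$ and $\nabla\ell_0$ therefore have the same degree. Since $\ell_0$ is even, (F2) shows that this degree is odd. Hence $\nabla\ell_1$ has a zero. ∎

*Proof of Theorem 4.4.* We first pass from local to global statements. Suppose that at each point of a dense set, some $dh_j$ is a multiple of $dv_i$. The sets $\{dh_j\wedge dv_i=0\}$ are closed, so they cover $\mathbb R^n$. They are disjoint because $Dh$ is invertible. By connectedness, one of them is all of $\mathbb R^n$. The corresponding $h_j$ depends only on $v_i$, is onto, and has nonzero derivative. So it suffices to prove the local statement for each coordinate of a factor. For $\phi$, a dense set of $s$ is enough.

(a) By Fubini's theorem, choose a countable dense set of points $s^0$ as in Lemma 6.5, and discard the union of their null sets. Above each $s^0$ there is a regular stationary point, by hypothesis or by Lemma 6.6. Lemma 6.4 applies there, for every competitor.

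(b) Fix a countable dense set of good points. For almost every $\vartheta$, each of them is free and satisfies:

- the vectors $(p^e,\nabla_zp^e)(0)$ span $\mathbb R^{q_z+1}$;
- the vectors $(\alpha_{ec},\nabla_s\alpha_{ec})(0)$ span $\mathbb R^{q_s+1}$, if $mR\ge q_s+1$;
- for each $e$, the matrix $(\partial_{z_1}^rb_{ec}(0))_{0\le r<R,\,c\le R}$ is invertible.

Each condition is the nonvanishing of a polynomial in $(\omega,\Gamma)$. The first polynomial is nonzero because we may take $\gamma_{ecj}$ independent of $c$ and otherwise arbitrary. The second is nonzero because the $\gamma_{eci}$ are arbitrary. The top-degree part of the third is a Vandermonde determinant in the $\gamma$'s.

Suppose $dz_j\notin K\,d\psi_l$ for all $l$. Take $t=z_j$, the tuple $s$, and the one-element tuples $\psi_l$. Then (5) gives $g(z_j)p^e\equiv\operatorname{div}_z(p^e\xi_Z)$, contrary to Lemma 6.2(ii). Thus $Z$ is identifiable, and $\psi$ and $\xi_Z$ depend only on $z$.

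Now let $mR\ge q_s+1$, and suppose $ds_i\notin K\,d\phi_l$ for all $l$. Take $t=s_i$, the tuple $z$, and the one-element tuples $\phi_l$. Then (5) gives

$$\sum_cb_{ec}(z)\big[g(s_i)\alpha_{ec}-\operatorname{div}_s(\alpha_{ec}\xi_S)\big]\equiv0.$$

Differentiate up to $R-1$ times in $z_1$ and invert the resulting matrix. Each bracket is then negligible, again contrary to Lemma 6.2(ii). Thus $S$ is identifiable. ∎

### 6.3 Proof of Corollary 4.6

The Vandermonde argument above applies to every coordinate. For almost every $\vartheta$, the $R$ densities $p_i^e(\cdot\mid c)$ are therefore linearly independent for each $e$ and $i$.

Marginalize to the identified coordinates and pull the competitor back by $h$. This writes the same law as a mixture of $\tilde R$ products. Every two-coordinate marginal density has rank $R$ as a kernel. Hence $\tilde R\ge R$, and if $\tilde R=R$, the competitor's factors are also linearly independent. Then (F3) identifies the weights and factors.

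For the last claim, take logarithms of ratios of matched factors:

$$\langle\Gamma_{eci}-\Gamma_{11i},T_i\rangle=\langle\tilde\Gamma_{ecj}-\tilde\Gamma_{11j},\tilde T_j\circ h_j\rangle+\text{const}.$$

For almost every $\vartheta$, the $mR-1$ differences on the left span $\mathbb R^{k_i}$. So $T_i$ is an affine function of $\tilde T_j\circ h_j$. Its square matrix is invertible by Assumption 1. ∎

### 6.4 Proof of Theorem 4.7

Lemmas 6.1–6.4 apply unchanged. We check Lemmas 6.5 and 6.6 in the tied family. Discard the null set on which the numbers $r_c=\exp(a_{2c}-a_{1c})$ are not distinct. At every point,

$$\nu_c:=\pi_{2c}-\pi_{1c}=\pi_{1c}(r_c-L)/L,\qquad L=\sum_c\pi_{1c}r_c.$$

In particular, $\nu\neq0$.

*Lemma 6.5.* Equation (7) becomes $\sum_c\nu_c\gamma_{cj}=0$. Use one chart for each condition $\nu_c\ne0$, and solve for an entry of each $\Gamma_{cj}$. By symmetry, take $c=1$. The reduction to finding one solution for each of (I1)–(I3) is as before.

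An untied solution with at most $R$ nonzero weights in total is also a tied solution, with the two environments supported on disjoint sets of components. Label the first component of environment 2 by $c=1$, so that $\nu_1\ne0$. The solutions for (I1) and (I2) use two and four components. For (I3), raise only $R-2$ of the zero weights. This leaves $R\ge q_s+1$ nonzero rows in $(\alpha,\nabla_s\alpha)(0)$, so (8) still gives (I3).

*Lemma 6.6.* Take the $R$ vectors $\mu_c$ in general position. Along an unbounded sequence of stationary points, assume also that $\nu/\|\nu\|\to\bar\nu$ and $L\to\bar L$. In place of (9), we obtain $\sum_c\bar\nu_c\mu_c|_A=0$ and $\sum_c\bar\nu_c=0$. So $\bar\nu$ has at least $|A|+2$ nonzero entries.

At least $|A|+1$ of these indices have $r_c\ne\bar L$. For each of them, $\pi_{1c}/\|\nu\|$ has a finite positive limit. They therefore share the same value of $\langle\mu_c,u\rangle$, which contradicts general position. The degree argument and the proof of Theorem 4.4(a) now apply. ∎

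### 6.5 Proof of Theorem 4.8

Suppose a diffeomorphism $h=(\phi(s),\psi(s,z))$ carries the priors to priors allowed by Definition 4.1. Then $\tilde f=f\circ h^{-1}$ and $\tilde\kappa(\cdot\mid s)=\kappa(\cdot\mid\phi^{-1}(s))$ define a competitor.

**One environment.** Successive conditional distribution functions, with the causal coordinates first, give such a map between any two LaCIM priors. Map the true prior to a standard Gaussian, with or without a further $45^\circ$ rotation of two causal coordinates. These two maps cannot both act coordinatewise on $S$.

For $Z$, choose the target prior so that $S$ and $Z$ are independent under exactly one of the two priors. Then $\psi$ must depend on $s$.

**Reduction to flows.** Let $\varrho_1,\dots,\varrho_M$ be smooth positive functions of $(x,y)$, with $y\in\mathbb R^q$ and $q\ge2$. Put $l_a=\log(\varrho_a/\varrho_1)$. We seek a nonzero compactly supported field $\xi$ in the $y$ directions such that

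$$\operatorname{div}(\varrho_1\xi)=0,\qquad\xi l_a=0\quad(2\le a\le M). \tag{10}$$

Its flow preserves every measure $\varrho_a\,dx\,dy$. For small positive times, the flow differs from the identity but equals it outside a compact set. It therefore cannot have the form in Definition 4.3.

For $Z$, take $x=s$, $y=z$, and the $m$ densities $p^e$. For $S$, take no $x$, take $y=s$ and the $mR$ densities $p^e(s\mid c)$, and leave $z$ fixed. In the tied family there are only $R$ such densities. In each case the flow preserves all the priors.

**The case $M<q$.** Work near a point where $D_yl$ has its maximal rank, which is at most $q-2$. By the constant rank theorem, there are local coordinates $(x,y')$ in which $l$ does not depend on $y'_1$ or $y'_2$. Let $\varrho_1'$ be the first density in these coordinates, and let $\chi$ be a nonzero bump function supported in the chart. Then

$$\xi=\big(\partial_{y_2'}\chi\;\partial_{y_1'}-\partial_{y_1'}\chi\;\partial_{y_2'}\big)/\varrho_1'$$

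satisfies (10). This proves (a).

**The case $M=q$.** Define a field $\xi_0$ in the $y$ directions by

$$\varrho_1\langle\xi_0,w\rangle=\det(\nabla_yl_2,\dots,\nabla_yl_q,w)\quad\text{for all }w\in\mathbb R^q.$$

It satisfies (10), because a cofactor field is divergence-free. It remains to cut it off.

Starting from an interior natural parameter, choose parameters such that, up to additive constants,

$$l_2=\epsilon(y_1^2+y_2^2),\qquad l_a=\epsilon y_a\quad(a\ge3),$$

with $\epsilon>0$ small. For $Z$, do this with all components equal within each environment. The map $F=(x,l)$ then has a level set that is a circle on which $\xi_0\ne0$. Pick a point $w^0$ on this circle and a bounded open set $O$ containing the circle. Then

$$\xi_0(w^0)\ne0,\qquad F(w^0)\notin F(\partial O).$$

Both conditions persist on an open set of parameters. For any parameter in that set, choose a smooth $\chi$ equal to $1$ at $F(w^0)$ and to $0$ near the compact set $F(\partial O)$. The field $\xi=\mathbf 1_O\,\chi(F)\,\xi_0$ is smooth, nonzero and compactly supported. It satisfies (10) because $\xi_0F=0$. This proves (b). ∎
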